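\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[margin=2.5cm]{geometry}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pp}{\mathbb{P}}
\newcommand{\ind}{\mathbb{I}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\bl}{\mathbf{l}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\dK}{d_{\mathrm{Kol}}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Var}{Var}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}

\begin{document}
\begin{center}
{\bf\large Central limit theorems for products of a large (inverse) sample
covariance matrix\\ and the sample mean, without normality and up to singularity}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
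We study $\bl^\top S\bar x$ and $\bl^\top S^{-1}\bar x$, where $S$ and $\bar x$ are the sample covariance matrix and the sample mean of $n$ observations of dimension $p$. Bodnar, Mazur and Parolya proved central limit theorems for these products in location mixtures of normal distributions. We replace the normal noise by independent components with four moments and remove the boundedness conditions on the parameters. Skewness then causes a bias of the same order as the fluctuations. For each product we find a necessary and sufficient condition for asymptotic normality. For $\bl^\top S^{-1}\bar x$ the condition is $n-p\to\infty$, and for fixed $n-p$ we obtain a universal non-normal limit. With eight moments and $p/n$ bounded away from zero, we prove a Berry--Esseen bound of the optimal order $(n-p)^{-1/2}$, uniformly in the covariance matrix, the location and $\bl$.
\end{abstract}

\noindent AMS Classification: 62H10, 62E20, 60F05, 60B20

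\section{Introduction}

Estimated portfolio weights and discriminant coefficients are products of an inverse sample covariance matrix and a sample mean vector. For normal data, the law of $\bl^\top S^{-1}\bar x$ was found by Bodnar and Okhrin (2011). Bodnar, Mazur and Parolya (2016), cited below as BMP, proved central limit theorems (CLTs) for $\bl^\top S\bar x$ and $\bl^\top S^{-1}\bar x$ when normal observations share a random location. They assume that the spectrum of the covariance matrix $\Sigma$ is bounded above and below, and that $\bl$ and the location parameters have bounded coordinates in an eigenbasis of $\Sigma$. They also require $p/n=c+o(n^{-1/2})$, with $c<1$ for the inverse. Their proofs use the Wishart law of $S$ and its independence of $\bar x$. Further results under normality are given by Bodnar et al.\ (2019).

For non-normal data, CLTs are available for related statistics. Bai et al.\ (2007) and Pan and Zhou (2008) treat forms in deterministic vectors, and Yin and Zhou (2023) do so for elliptical laws. D\"ornemann and Dette (2022) treat diagonal entries of the sample precision matrix for centred data, diagonal $\Sigma$ and $c<1$. Hotelling's statistic under the null hypothesis is the subject of Pan and Zhou (2011) for $0<c<1$; see Yang et al.\ (2022) for related forms when $c=0$. Li et al.\ (2026) study its $F$-approximation under weaker tail assumptions and also discuss fixed $n-p$. We claim nothing new about the null limit of that statistic. To our knowledge, the two products of BMP, with general $\bl$, $\Sigma$ and location, are not covered by this literature.

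We improve both theorems of BMP. Normality is replaced by a fourth moment condition, and their assumptions on the parameters and on $p/n$ are replaced by conditions that are necessary as well as sufficient. The main result is Theorem~\ref{th2}. It gives the limit law of $\bl^\top S^{-1}\bar x$ throughout the range $1\le p<n$. With eight moments, it also gives the optimal rate of normal approximation when $p/n$ is bounded away from zero, including $p/n\to1$.

When $p/n\to1$ the spectrum of $S$ reaches zero, which obstructs the usual resolvent arguments. We instead add the variables one at a time and follow the minimum-norm solution of a linear system. The update is that of Greville (1960). Exposing rows in this way is the method of perpendiculars, used for determinants by Girko (1997), Nguyen and Vu (2014) and Wang et al.\ (2018). For fixed $n-p$ we adapt the projection idea of Tao and Vu (2010). For the rate we adapt the smoothing argument of Bolthausen (1982).

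Section 2 describes the model. Section 3 contains the limit theorems, Section 4 gives examples, and Section 5 summarizes. Auxiliary results are proved in the Appendix.

\section{Location mixtures with independent components}

Let the $p\times n$ observation matrix be
\begin{equation}\label{model}
X=(x_1,\dots,x_n)=\mu_\nu\one_n^\top+\Gamma Z,\qquad \mu_\nu=\mu+B\nu,\qquad \Sigma=\Gamma\Gamma^\top .
\end{equation}
Here $\Gamma$ is an invertible $p\times p$ matrix. The random vector $\nu$ is independent of $Z$ and has arbitrary dimension and law. All parameters may depend on $n$. We write $z_1^\top,\dots,z_p^\top$ for the rows of $Z=(z_{ki})$ and $w_1,\dots,w_n$ for its columns. Put $\gamma_k=\E z_{k1}^3$ and $\kappa_k=\E z_{k1}^4-3$. Condition (B1) is always in force; the other two are imposed where stated.
\begin{itemize}
\item[(B1)] The entries of $Z$ are independent with mean $0$ and variance $1$, and entries in the same row have the same law. These laws belong to a fixed family with uniformly integrable fourth powers.
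\item[(B2)] $\kappa_k+2-\gamma_k^2\ge\delta_0$ for a fixed $\delta_0>0$.
\item[(B3)] The laws in the family have uniformly bounded eighth moments.
\end{itemize}
For a single standardized law, (B1) means a finite fourth moment, and (B2) excludes only two-point laws. The model of BMP is the case of normal $Z$.

If $z$ has independent standardized entries with cumulants $\gamma_i,\kappa_i$, and $A$ is symmetric, then
\begin{equation}\label{var}
\Var(z^\top Az+\alpha^\top z)=2\tr A^2+|\alpha|^2+\sum_i(\kappa_iA_{ii}^2+2\gamma_iA_{ii}\alpha_i).
\end{equation}
The left side of (B2) is the determinant of the covariance matrix of $(z_{k1},z_{k1}^2)$. Hence, under (B2), the variance \eqref{var} is bounded above and below by constant multiples of $\tr A^2+|\alpha|^2$.

We denote the Euclidean, spectral and Frobenius norms by $|\cdot|$, $\|\cdot\|$ and $\|\cdot\|_F$, and the entrywise $\ell_4$ norm by $|\cdot|_4$. The Kolmogorov distance is $\dK$, and $N$ is a standard normal variable. Constants $C$ depend only on the family of laws and on the fixed numbers $\delta_0$, $c_0$ and $d$, the last two being introduced below. The symbol $\eps(r)$ denotes a nonincreasing function with the same dependence, such that $r^{-1/2}\le\eps(r)\to0$ as $r\to\infty$. Both $C$ and $\eps$ may change from line to line.

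\section{Limit theorems for the two products}

Let $\bar x=n^{-1}\sum_ix_i$ and $S=(n-1)^{-1}\sum_i(x_i-\bar x)(x_i-\bar x)^\top$, and let $\bl\ne0$ be nonrandom. With $\bar w=n^{-1}\sum_iw_i$ we have
\begin{equation}\label{SW}
\bar x=\mu_\nu+\Gamma\bar w,\qquad (n-1)S=\Gamma W\Gamma^\top,\qquad W=ZZ^\top-n\bar w\bar w^\top .
\end{equation}
We condition on $\nu$ and treat it as nonrandom in the theorems and their proofs. The unconditional versions are noted with each theorem.

\subsection{The product with the sample covariance matrix}

Put $a=\Gamma^\top\bl$, $b=\Gamma^\top\mu_\nu$, $\Psi=\Gamma^\top\Gamma$ and
\[
\sigma_\nu^2=\Big(\mu_\nu^\top\Sigma\mu_\nu+\frac{\tr\Sigma^2}{n}\Big)\bl^\top\Sigma\bl+(\bl^\top\Sigma\mu_\nu)^2+\bl^\top\Sigma^3\bl
+\sum_{k=1}^p\big(\kappa_ka_k^2b_k^2+2\gamma_ka_kb_k(\Psi a)_k\big).
\]

\begin{theorem}\label{th1}
Assume (B1) and (B2), and let $n\to\infty$ with $p=p(n)$ arbitrary. Then
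\[
\frac{\sqrt n}{\sigma_\nu}\Big(\bl^\top S\bar x-\bl^\top\Sigma\mu_\nu-\frac1n\sum_{k=1}^p\gamma_ka_k\Psi_{kk}\Big)\overset{\mathcal D}{\longrightarrow}\mathcal N(0,1)
\]
if and only if
\begin{equation}\label{cond}
\|\Sigma\|^2\,\bl^\top\Sigma\bl/(n\sigma_\nu^2)\to0 .
\end{equation}
\end{theorem}

\begin{proof}
By \eqref{SW}, the statistic is $T=a^\top W(b+\Psi\bar w)/(n-1)$. It is linear in $a$ and in the pair $(b,\Psi)$. We rescale so that
\[
|a|=1,\qquad |b|^2+|\Psi a|^2+\|\Psi_n\|_F^2=1,\qquad\text{where }\Psi_n=\Psi/\sqrt n .
\]
By \eqref{var}, $\sigma_\nu^2=\Var\{(a^\top w_1)(b^\top w_1)+a^\top\Psi w_1\}+\|\Psi_n\|_F^2$ now lies in $[1/C,C]$. Condition \eqref{cond} becomes $\|\Psi_n\|\to0$.

Let $\phi_i=(a^\top w_i)w_i-a$, $g=\sqrt n\,\bar w$ and
\[
L=\frac1{\sqrt n}\sum_i(b^\top\phi_i+a^\top\Psi w_i)+\frac1n\sum_{i\ne j}\phi_i^\top\Psi_nw_j .
\]
Since $Wa/n=a+n^{-1}\sum_i\phi_i-(a^\top g)g/n$, we obtain
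\begin{align*}
\sqrt n\Big(\frac{n-1}nT-a^\top b\Big)={}&L+\frac1n\sum_i(a^\top w_i)(w_i^\top\Psi_nw_i-\tr\Psi_n)\\
&-\frac1{\sqrt n}\Big\{a^\top\Psi_ng+(a^\top g)(b^\top g+g^\top\Psi_ng-\tr\Psi_n)\Big\}.
\end{align*}
The expression in braces is $O_P(1)$, by \eqref{var} applied to $g$. The average has i.i.d.\ terms with mean $\sum_k\gamma_ka_k(\Psi_n)_{kk}$. They are bounded in $L^{4/3}$ by H\"older's inequality, so the average differs from its mean by $o_P(1)$. Since $L$ has bounded variance, as computed next, the standardized statistic equals $L/\sigma_\nu+o_P(1)$.

We have $\E\phi_1\phi_1^\top=I+aa^\top+\diag(\kappa_ka_k^2)$ and $\E\phi_1w_1^\top=\diag(\gamma_ka_k)$. Therefore
\[
\E(\phi_1^\top\Psi_nw_2)^2=\|\Psi_n\|_F^2+O(\|\Psi_n\|^2),\qquad
\E(\phi_1^\top\Psi_nw_2)(\phi_2^\top\Psi_nw_1)=O(\|\Psi_n\|^2),
\]
and $\Var L=\sigma_\nu^2+O(\|\Psi_n\|^2+1/n)$.

We apply Lemma~\ref{lq} of the Appendix to $tL$, with $\zeta_i=(\phi_i^\top,w_i^\top)^\top$. Its integrability assumption follows from Lemma~\ref{lui}. Here $\tau_i\le C|t|/\sqrt n$ and $\|M\|=\frac{n-1}{2n}|t|\,\|\Psi_n\|$. Thus $L$ and its Gaussian version $L^G$ have the same limit laws, and \eqref{cond} is sufficient.

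Suppose now that $\|\Psi_n\|$ is bounded away from zero along a subsequence. By \eqref{var} and (B2), the covariance matrix of $\zeta_1$ is at least $I/C$. In the diagonal form \eqref{diagform} of $L^G$, some $|\lambda_j|$ is therefore bounded away from zero. Every limit law along this subsequence then has a convolution factor of the form $\mathcal L(b_0N+\lambda(N^2-1))$ with $\lambda\neq0$. By Cram\'er's decomposition theorem it is not normal.
\end{proof}

The theorem holds along every sequence of locations, so for random $\nu$ it suffices that \eqref{cond} holds in probability. A sufficient condition, whatever $\bl$ and $\nu$ are, is $\|\Sigma\|^2=o(\tr\Sigma^2+n\lambda_{\min}(\Sigma)^2)$. It is automatic under the assumptions of BMP, so their Theorem~1 follows on setting $\gamma_k=\kappa_k=0$.

\subsection{The product with the inverse sample covariance matrix}

Let $m=n-p\ge1$, $\tilde a=\Gamma^{-1}\bl$ and $\tilde b=\Gamma^{-1}\mu_\nu$. If $S$ is singular, $S^{-1}$ may be defined arbitrarily. Put
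\begin{align*}
\tilde\sigma_\nu^2&=(\bl^\top\Sigma^{-1}\mu_\nu)^2+\bl^\top\Sigma^{-1}\bl\,(1+\mu_\nu^\top\Sigma^{-1}\mu_\nu)
+\frac mn\sum_{k=1}^p(\kappa_k\tilde a_k^2\tilde b_k^2-2\gamma_k\tilde a_k^2\tilde b_k),\\
\tilde T&=\frac{\sqrt m}{\tilde\sigma_\nu}\Big(\frac m{n-1}\,\bl^\top S^{-1}\bar x-\bl^\top\Sigma^{-1}\mu_\nu+\frac1n\sum_{k=1}^p\gamma_k\tilde a_k\Big).
\end{align*}

\begin{theorem}\label{th2}
Assume (B1) and fix $c_0\in(0,1)$. The following statements hold uniformly in $\Gamma$, $\mu_\nu$ and $\bl\neq0$.
\begin{enumerate}[(a)]
\item If (B2) holds or $p\ge c_0n$, then $\dK(\tilde T,N)\to0$ as $n-p\to\infty$.
\item If (B3) holds and $c_0n\le p<n$, then
\[
\dK(\tilde T,N)\le\frac{C}{\sqrt{n-p}} .
\]
This order cannot be improved, even for normal data.
\item If $m=n-p$ is fixed and $n\to\infty$, then
\[
\dK\bigg(\frac{\bl^\top S^{-1}\bar x}{(n-1)|\tilde a|\sqrt{1+|\tilde b|^2}},\
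\frac1{\chi_m^2}\Big(\varrho+\sqrt{1-\varrho^2}\,\frac{N}{\sqrt{\chi^2_{m+1}}}\Big)\bigg)\to0,
\qquad \varrho=\frac{\tilde a^\top\tilde b}{|\tilde a|\sqrt{1+|\tilde b|^2}},
\]
where $N$ and the two chi-squared variables are independent.
\end{enumerate}
Consequently, under (B1) and (B2), with $p<n$ and $n\to\infty$, the statistic $\bl^\top S^{-1}\bar x$ has a standard normal limit after some affine normalization if and only if $n-p\to\infty$.
\end{theorem}

By uniformity, (a) and (b) also hold unconditionally, for every law of $\nu$. Theorem~2 of BMP is contained in (a). Before the proof we set up the recursion on which all three parts rest.

\medskip\noindent\emph{Reduction.}
Let $z_0=\one_n$, $D=(z_0,z_1,\dots,z_p)$ and $G=(D^\top D)^{-1}$, indexed by $0,\dots,p$. The matrix $S$ is invertible exactly when $D$ has full column rank. By block inversion, the last $p$ rows of $G$ are $(-W^{-1}\bar w,\,W^{-1})$. Hence
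\begin{equation}\label{red}
\frac{\bl^\top S^{-1}\bar x}{n-1}=f^\top Gg,\qquad f=\binom0{\tilde a},\quad g=\binom{-1}{\tilde b}.
\end{equation}
For a symmetric matrix $K$ of rank at most $d$, with $d$ fixed, define
\begin{align}
T(K)&=\sqrt m\Big(m\tr KG-\tr K-\frac2n\sum_{k=1}^p\gamma_kK_{0k}\Big),\notag\\
\sigma^2(K)&=2\tr K^2+\frac mn\Big(-2K_{00}^2+\sum_{k=1}^p(\kappa_kK_{kk}^2+4\gamma_kK_{0k}K_{kk})\Big).\label{TK}
\end{align}
For $K=(fg^\top+gf^\top)/2$ we have $K_{00}=0$ and $\tilde T=T(K)/\sigma(K)$. From now on we scale $K$ so that $\|K\|_F=1$. By \eqref{var},
\[
\sigma^2(K)=\frac{2p}n+\frac mn\Var\{(1,w_1^\top)K(1,w_1^\top)^\top\}.
\]
Thus $1/C\le\sigma^2(K)\le C$ if $p\ge c_0n$, and also if (B2) holds and $K_{00}=0$.

\medskip\noindent\emph{The recursion.}
We may take $d\le p+1$ and write $K=UJU^\top$, where $U^\top U=I_d$ and $J$ is symmetric with $\|J\|_F=1$. Let $u_0^\top,\dots,u_p^\top$ be the rows of $U$. Then $|u_k|\le1$, $\sum_k|u_k|^2=d$ and $K_{jk}=u_j^\top Ju_k$. After relabelling the variables, $|u_1|\ge\dots\ge|u_p|$, so that $|u_k|^2\le d/k$. Put
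\[
r_k=n-k,\qquad \beta_k^2=\frac{|u_k|^2}{r_k}+\frac1{r_k^2},\qquad H_k^0=\sum_{j=0}^ku_ju_j^\top .
\]
Note that $r_p=m$, $H_p^0=I_d$ and
\begin{equation}\label{sums}
\sum_{j=1}^k\beta_j^2\le\frac C{r_k},\qquad \sum_{j=1}^k\sqrt{r_j}\,\beta_j^2\le\frac C{\sqrt{r_k}} .
\end{equation}

Let $P_k$ be the orthogonal projection onto $\{z_0,\dots,z_{k-1}\}^\perp$, and let $Q_k=z_k^\top P_kz_k$. When $z_0,\dots,z_k$ are linearly independent, let $Y_k$ be the unique $n\times d$ matrix with columns in their span such that $Y_k^\top z_j=u_j$ for $0\le j\le k$. Then $Y_0=\one_nu_0^\top/n$, $Y_p=DGU$, $P_kY_{k-1}=0$ and
\begin{equation}\label{recY}
Y_k=Y_{k-1}+\frac{P_kz_k\theta_k^\top}{Q_k},\qquad \theta_k=u_k-\xi_k,\qquad \xi_k=Y_{k-1}^\top z_k .
\end{equation}
Set $H_k=r_kY_k^\top Y_k$, so that $H_0=H_0^0$ and $H_p=mU^\top GU$. Define the events
\[
\cG_k=\{Q_j\ge r_j/2\text{ and }\|H_j\|\le2\text{ for }1\le j\le k\},
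\]
with indicators $\ind_k$, where $\ind_0=1$. Let $\E_k$ denote expectation given $z_1,\dots,z_k$. On $\cG_{k-1}$ the projection $P_k$ has rank $r_k$, and $\|Y_{k-1}\|^2\le2/r_k$. On this event put
\[
\pi_k=\frac{\diag P_k}{r_k}\in\mathbb R^n,\qquad q_k=\frac{Q_k}{r_k}-1,\qquad \rho_k=\frac{r_k}{\max(Q_k,r_k/2)}-1 .
\]
Considering the cases $q_k\ge-1/2$ and $q_k<-1/2$ gives
\begin{equation}\label{rho}
|\rho_k|\le\min(1,2|q_k|),\qquad |\rho_k+q_k|\le|\rho_kq_k| .
\end{equation}
By \eqref{recY}, $Y_k^\top Y_k=Y_{k-1}^\top Y_{k-1}+\theta_k\theta_k^\top/Q_k$. Therefore, on $\cG_{k-1}\cap\{Q_k\ge r_k/2\}$,
\begin{equation}\label{recH}
H_k-H_k^0=\sum_{j=1}^k\ind_{j-1}\Xi_j,\qquad
\Xi_j=(1+\rho_j)\theta_j\theta_j^\top-u_ju_j^\top-Y_{j-1}^\top Y_{j-1}.
\end{equation}

\begin{proposition}\label{prop}
Under (B1), the following bounds hold for $1\le k\le p$. Parts (ii) and (iv) also hold for $k=0$.
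\begin{enumerate}[(i)]
\item On $\cG_{k-1}$, $\E_{k-1}q_k^2\le C/r_k$ and $\E_{k-1}\rho_k^2(1+r_k^2|\xi_k|^4+r_kq_k^2)\le\eps(r_k)^2$.
\item $\Pp(\cG_k^c)\le C/r_k$ and $\E\ind_k\|H_k-H_k^0\|^2\le C/r_k$.
\item $\E\ind_{k-1}|\pi_k|^2\le C/n$ and $\E\ind_{k-1}|\pi_k-\one_n/n|^2\le C/(nr_k)$.
\item $\E\ind_k|Y_k|_4^4\le\eps(r_k)^2/r_k^2$.
\end{enumerate}
Under (B3) one can take $\eps(r)=Cr^{-1/2}$, and $\E_{k-1}q_k^4\le C/r_k^2$ on $\cG_{k-1}$.
\end{proposition}

Proposition~\ref{prop} is proved in the Appendix. It shows in particular that $S$ is singular with probability at most $C/m$.

\begin{proof}[Proof of Theorem~\ref{th2}(a)]
Let
\[
y_k=\sqrt m\,\ind_{k-1}\big(\tr J\Xi_k-2\gamma_kK_{0k}/n\big),\qquad V_k=y_1+\dots+y_k .
\]
By \eqref{recH}, $T(K)=V_p$ on $\cG_p$. We analyse one step on $\cG_{k-1}$. We drop the index $k$ where possible and write $Y=Y_{k-1}$. Put
\[
\psi=\xi^\top J\xi-2u^\top J\xi,\qquad A=YJY^\top-K_{kk}P/r,\qquad \alpha=-2YJu .
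\]
Since $\theta^\top J\theta=K_{kk}+\psi$, we have $y_k=\sqrt m(\Delta+R)$, where
\[
\Delta=z^\top Az-\tr A+\alpha^\top z,\qquad R=K_{kk}(\rho+q)+\psi\rho-2\gamma K_{0k}/n .
\]
Moreover,
\begin{equation}\label{Aal}
\|A\|\le C/r,\qquad \|A\|_F+|\alpha|\le C\beta,\qquad \one_n^\top\alpha=-2K_{0k}.
\end{equation}
The last identity follows from the constraint $Y^\top\one_n=u_0$. It is the source of the skewness terms.

\emph{The remainder.} We have $\psi^2\le C\beta^2(1+r^2|\xi|^4)$, $K_{kk}^2\le r\beta^2$ and $|K_{0k}|/n\le\beta/\sqrt r$. So \eqref{rho} and Proposition~\ref{prop}(i) give
\begin{equation}\label{R2}
\E_{k-1}\psi^2\rho^2+\E_{k-1}R^2\le\eps(r)^2\beta^2 .
\end{equation}
By the polarized form of \eqref{var} and $PY=0$,
\[
\E_{k-1}\psi q=\kappa\,\pi^\top\diag(YJY^\top)+\gamma\,\alpha^\top\pi .
\]
Together with \eqref{Aal}, this yields
\[
\E_{k-1}R=\E_{k-1}(K_{kk}+\psi)(\rho+q)-\kappa\,\pi^\top\diag(YJY^\top)-\gamma\,\alpha^\top(\pi-\one_n/n).
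\]
The first term is at most $C\beta^2+\eps(r)\beta/\sqrt r$ in absolute value, by \eqref{rho}, \eqref{R2} and the Cauchy--Schwarz inequality. The second is $O(r^{-2})$, since $\pi_i\le1/r$. The third has $L^1$ norm at most $C\beta/r$ on $\cG_{k-1}$, by Proposition~\ref{prop}(iii). As $1/r\le\beta$, we get
\begin{equation}\label{R1}
\E\ind_{k-1}|\E_{k-1}R|\le\eps(r)\sqrt r\,\beta^2 .
\end{equation}

\emph{The variance.} By \eqref{var},
\begin{equation}\label{cv}
\E_{k-1}\Delta^2=2\tr(JY^\top Y)^2+4u^\top JY^\top YJu+\frac{2K_{kk}^2}r+\kappa|\diag A|^2+2\gamma\,\alpha^\top\diag A .
\end{equation}
Here and below $\tr(\cdot)^2$ means the trace of the square. Define the number $s_k$ by
\begin{align*}
\frac{s_k}m&=\frac{2\tr(JH_{k-1}^0)^2}{r_kr_{k-1}}+\frac{4u^\top JH_{k-1}^0Ju+2K_{kk}^2}{r_k}+\frac{\kappa K_{kk}^2+4\gamma K_{0k}K_{kk}}n\\
&=\frac{2\tr(JH_k^0)^2}{r_k}-\frac{2\tr(JH_{k-1}^0)^2}{r_{k-1}}+\frac{\kappa K_{kk}^2+4\gamma K_{0k}K_{kk}}n ,
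\end{align*}
and put $v_k=s_1+\dots+s_k$. The second line telescopes to $v_p=\sigma^2(K)$. Since $H_{k-1}^0\succeq u_0u_0^\top$ and $r_k\le n$, the first line is at least $\Var(2K_{0k}z_{k1}+K_{kk}z_{k1}^2)/n$. Thus $0\le s_k\le Cm\beta_k^2$.

In \eqref{cv} we replace $Y^\top Y$ by $H^0_{k-1}/r_{k-1}$ and $\diag A$ by $-K_{kk}\one_n/n$. By Proposition~\ref{prop}(ii)--(iv), the two differences have $L^2$ norms on $\cG_{k-1}$ at most $Cr^{-3/2}$ and $\eps(r)\beta$. Using \eqref{Aal} we conclude that
\begin{equation}\label{V1}
\E\ind_{k-1}|m\E_{k-1}\Delta^2-s_k|\le\eps(r)\,m\beta^2 .
\end{equation}

\emph{The characteristic function.} Apply Lemma~\ref{lq} conditionally to $t\sqrt m\Delta$, with $\zeta_i=(z_{ki},z_{ki}^2-1)^\top$ and $\tau^2=Ct^2m\beta^2$. We have $\|M\|\le C|t|/\sqrt m$ and
\[
\sum_i\tau_i^3\le C|t|^3m^{3/2}\big(|\alpha|\,|\alpha|_4^2+\|A\|\|A\|_F^2\big)
\le C|t|^3m\beta^2\big(r|Y|_4^2+m^{-1/2}\big).
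\]
The function $\omega$ in that lemma is concave. Jensen's inequality and Proposition~\ref{prop}(iv) give
\begin{equation}\label{cf1}
\E\ind_{k-1}\big|\E_{k-1}e^{\ii t\sqrt m\Delta}-e^{-t^2m\E_{k-1}\Delta^2/2}\big|\le Ct^2m\beta^2\,\omega(|t|\eps(m)).
\end{equation}
To include $R$, use $|e^{\ii(x+y)}-e^{\ii x}-\ii y|\le|xy|+y^2/2$ with \eqref{R2} and \eqref{R1}. Outside $\cG_{k-1}$ we have $y_k=0$, and that event contributes at most $Ct^2s_k/m$. With \eqref{V1} and \eqref{cf1} we arrive at
\[
\E\big|\E_{k-1}e^{\ii ty_k}-e^{-t^2s_k/2}\big|\le
|t|\eps(m)\sqrt{mr_k}\,\beta_k^2+Ct^2m\beta_k^2\{\eps(m)+\omega(|t|\eps(m))\}.
\]
The left side bounds $|\E e^{\ii tV_k}-e^{-t^2s_k/2}\E e^{\ii tV_{k-1}}|$. Iterating and using \eqref{sums}, we find for all $k\le p$ and all real $t$ that
\begin{equation}\label{cf}
\big|\E e^{\ii tV_k}-e^{-t^2v_k/2}\big|\le(|t|+t^2)\eps(m)+Ct^2\omega(|t|\eps(m)).
\end{equation}
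Since $1/C\le v_p\le C$ and $\Pp(\cG_p^c)\le C/m$, part (a) follows.
\end{proof}

Under (B3), the bound \eqref{cf} alone gives only the rate $m^{-1/8}$. To reach $m^{-1/2}$, we compare the last increments with independent quadratic forms in normal variables. The crude rate then serves as an anti-concentration bound.

\begin{proof}[Proof of Theorem~\ref{th2}(b)]
We may assume that $m$ is large. Under (B3), the preceding proof holds with $\eps(r)=Cr^{-1/2}$ and $\omega(x)=Cx$. Thus
\begin{equation}\label{cfq}
\big|\E e^{\ii tV_k}-e^{-t^2v_k/2}\big|\le C(|t|+|t|^3)m^{-1/2}.
\end{equation}
Let $k_0=p-\lfloor c_1m\rfloor$ with $0<c_1\le c_0/2$. For $k>k_0$ we have $m\le r_k\le2m$, $|u_k|^2\le C/m$ and $s_k\le C/m$, where $C$ does not depend on $c_1$. Since $H^0_p=I_d$ and $v_p\ge2c_0$, we can fix $c_1$ so small that $H_{k_0}^0\succeq I_d/2$ and $v_{k_0}\ge c_0$. Esseen's inequality and \eqref{cfq} give
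\begin{equation}\label{crude}
\dK(V_k,\sqrt{v_k}N)\le Cm^{-1/8},\qquad k_0\le k\le p .
\end{equation}

\emph{Comparison variables.} For $k>k_0$ let $\bar\theta_k\sim\mathcal N_d(u_k,H_{k-1}^0/r_{k-1})$. Take these vectors, $N$ and $Z$ to be mutually independent. Put
\[
\bar y_k=\sqrt m\,(\bar\theta_k^\top J\bar\theta_k-\E\bar\theta_k^\top J\bar\theta_k),\qquad
\bar V_k=\frac N{\sqrt m}+\sum_{j=k+1}^p\bar y_j .
\]
The definition of $s_k$ shows that $\Var\bar y_k=s_k+O(m^{-3/2})$. The variable $\sqrt m\,\bar y_k$ is a quadratic polynomial in $d$ standard normal variables. Its coefficients are bounded, and its quadratic part has an eigenvalue of modulus at least $1/C$. Hence $|\E e^{\ii t\bar y_k}|\le(1+t^2/(Cm))^{-1/4}$.

For $k\ge k_0$ write $\ell=p-k+1$ and $\lambda=\sqrt{\ell/m}$. For every $j\geq1$,
\begin{equation}\label{decay}
|\E e^{\ii t\bar V_k/\lambda}|\le e^{-t^2/(2\ell)}\big(1+t^2/(C\ell)\big)^{-(\ell-1)/4}\le C_j(1+|t|)^{-j}.
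\end{equation}
For bounded $\ell$ the last bound comes from the first factor, and for large $\ell$ from the second. So the distribution function of $\bar V_k/\lambda$ has uniformly bounded derivatives of each order. Its tails decay faster than any power, because all moments of $\bar V_k/\lambda$ are bounded. Landau's inequality $\|h'\|_\infty^2\le4\|h\|_\infty\|h''\|_\infty$ on half-lines passes this decay to the derivatives. Fix $x_0$ and let $F_k(x)=\Pp(x+\bar V_k\le x_0)$. Then
\begin{equation}\label{Fk}
|F_k^{(j)}(x)|\le C\lambda^{-j}(1+|x-x_0|/\lambda)^{-1},\qquad j=1,2,3 .
\end{equation}

\emph{Replacement.} We have
\begin{equation}\label{tel}
\Pp(V_p+\bar V_p\le x_0)-\Pp(V_{k_0}+\bar V_{k_0}\le x_0)=\sum_{k>k_0}\E\{F_k(V_{k-1}+y_k)-F_k(V_{k-1}+\bar y_k)\}.
\end{equation}
For the $k$th term define the random function $h$ and the weight $\Lambda$ by
\[
F_k\Big(V_{k-1}+\frac x{\sqrt m}\Big)=F_k(V_{k-1})+F_k'(V_{k-1})\frac x{\sqrt m}+h(x),\qquad
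\Lambda=\Big(1+\frac{|V_{k-1}-x_0|}\lambda\Big)^{-1}.
\]
By \eqref{R1}, $\E|\E_{k-1}y_k|\le Cm^{-3/2}$, and $\E\bar y_k=0$. The linear parts therefore contribute at most $Cm^{-3/2}\sum_{\ell\le m}\sqrt{m/\ell}\le Cm^{-1/2}$ to \eqref{tel}. By \eqref{Fk},
\[
|h''(x)|+|h'''(x)|\le C\ell^{-1}\Lambda(1+|x|),\qquad |h'(x)|\le C\ell^{-1}\Lambda(1+|x|)^2 .
\]
Since $h(0)=0$, the terms involving $h$ on the events $\cG_{k-1}^c$ contribute at most $\sum_{\ell\le m}C/(\ell m)\le Cm^{-1/2}$.

On $\cG_{k-1}$ let $\Theta=\sqrt m\,\theta_k$, which has bounded conditional eighth moment. As $K_{0k}=O(m^{-1/2})$,
\[
\sqrt m\,y_k=\Theta^\top J\Theta-\E_{k-1}\Theta^\top J\Theta+\rho_k\Theta^\top J\Theta+O(m^{-1/2}).
\]
We pass from $\E_{k-1}h(\sqrt m\,y_k)$ to $\E_{k-1}h(\sqrt m\,\bar y_k)$ in three steps.
\begin{enumerate}[1.]
\item Delete the last two terms. By H\"older's inequality and $\E_{k-1}\rho_k^4\le C/m^2$, we have $\E_{k-1}(1+|\Theta|)^6|\rho_k|\le Cm^{-1/2}$. The error is thus at most $C\ell^{-1}\Lambda m^{-1/2}$.
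\item Replace the entries of $z_k$, one at a time, by standard normal variables. The third derivatives of $x\mapsto h(x^\top Jx-\E_{k-1}\Theta^\top J\Theta)$ are at most $C\ell^{-1}\Lambda(1+|x|)^5$. Let $Y^{(i)}$ be the rows of $Y_{k-1}$. By Taylor's formula and (B3), the error is at most
\[
C\ell^{-1}\Lambda\sum_i|\sqrt m\,Y^{(i)}|^3\le C\ell^{-1}\Lambda\,m|Y_{k-1}|_4^2 .
\]
\item Change the covariance matrix of the resulting normal vector from $mH_{k-1}/r_{k-1}$ to $mH_{k-1}^0/r_{k-1}$, and change the centring accordingly. The second matrix is at least $I_d/C$, so the square roots differ by at most $C\|H_{k-1}-H_{k-1}^0\|$. The error is at most $C\ell^{-1}\Lambda\|H_{k-1}-H_{k-1}^0\|$.
\end{enumerate}
Integration by parts and \eqref{crude} give $\E\Lambda^2\le C(\lambda+m^{-1/8})$. By the Cauchy--Schwarz inequality and Proposition~\ref{prop}(ii),(iv), the three steps contribute at most
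\[
\frac C{\sqrt m}\sum_{\ell=1}^m\frac1\ell\Big\{\Big(\frac\ell m\Big)^{1/4}+m^{-1/16}\Big\}\le\frac C{\sqrt m}.
\]
Hence \eqref{tel} is $O(m^{-1/2})$, uniformly in $x_0$.

\emph{Conclusion.} For $k=k_0$ we have $\lambda\ge1/C$. By Fourier inversion, \eqref{cfq} and \eqref{decay}, we may replace $V_{k_0}$ in $V_{k_0}+\bar V_{k_0}$ by an independent $\mathcal N(0,v_{k_0})$ variable, at a cost $Cm^{-1/2}$ in $\dK$. By the classical Berry--Esseen theorem, $\bar V_{k_0}$ is within $Cm^{-1/2}$ of a centred normal law with variance $v_p-v_{k_0}+O(m^{-1/2})$. So $V_p+N/\sqrt m$ is within $Cm^{-1/2}$ of $\mathcal N(0,v_p)$.

For $V$ independent of $N$ and $s>0$, Lemma~1 of Bolthausen (1982) gives
\[
\dK(V,\mathcal N(0,1))\le2\dK(V+sN,\mathcal N(0,1))+Cs .
\]
We apply this to $V_p/\sqrt{v_p}$. Since $\Pp(\cG_p^c)\le C/m$, the upper bound follows.

For optimality take normal data and $\mu_\nu=s\bl$. As $s\to\infty$ with $n$ and $p$ fixed, $\tilde T$ converges in law to $\sqrt{m/2}\,(m/\chi_m^2-1)$. This variable is nonpositive with probability $\Pp(\chi_m^2\ge m)$. By the Edgeworth expansion, that probability is $\frac12-(3\sqrt{\pi m})^{-1}+o(m^{-1/2})$.
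\end{proof}

\begin{proof}[Proof of Theorem~\ref{th2}(c) and of the last assertion]
Take $d=2$, and choose $U$ with first column $f/|f|$ and with $g/|g|=U(\varrho,\sqrt{1-\varrho^2})^\top$. We show that $U^\top GU$ converges in law to $W_*^{-1}$, where $W_*\sim\mathcal W_2(m+1,I_2)$.

Fix an integer $L\ge2$ and put $k=p-L$, so that $r_k=m+L$. Work on $\cG_k$, whose complement has probability at most $C/L$. Let the $m+L-1$ columns of $O$ be an orthonormal basis of the range of $P_{k+1}$, chosen as a function of $z_1,\dots,z_k$. Let $Z_*$ and $U_*$ consist of the last $L$ rows of $Z$ and $U$. Then $U_*\to0$ as $n\to\infty$. If $Z_*O$ has rank $L$, then $D$ has full rank, and solving the last $L$ constraints gives
\begin{equation}\label{block}
U^\top GU=Y_k^\top Y_k+(U_*-Z_*Y_k)^\top(Z_*OO^\top Z_*^\top)^{-1}(U_*-Z_*Y_k).
\end{equation}

Let $j=n-\lfloor n^{1/3}\rfloor$, which is less than $k$ for large $n$. By Proposition~\ref{prop}(iii), $\E\ind_j\sum_i(P_{j+1})_{ii}^2\le Cr_j^2/n\to0$. The columns of $O$ and of $Y_k-Y_j$ have bounded norm and lie in the range of $P_{j+1}$. A vector $v$ in that range satisfies $v_i^2\le(P_{j+1})_{ii}|v|^2$. Also $\|Y_j\|^2\le2/r_j\to0$. Hence the largest entry of $(O,Y_k)$, in absolute value, tends to zero in probability on $\cG_k$.

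Now apply the multivariate Lindeberg CLT to $Z_*(O,Y_k)$, conditionally on $z_1,\dots,z_k$. Recall that $O^\top Y_k=0$ and $\|H_k\|\le2$. It follows that $Z_*O$ has rank $L$ with probability tending to one. It also follows that, given $\cG_k$, every subsequential limit of \eqref{block} has the form
\begin{equation}\label{limL}
\frac1{m+L}H^{1/2}\big\{I_2+N_2^\top(N_1N_1^\top)^{-1}N_2\big\}H^{1/2}.
\end{equation}
Here $H,N_1,N_2$ are independent, and $N_1,N_2$ are standard normal matrices of sizes $L\times(m+L-1)$ and $L\times2$. By Proposition~\ref{prop}(ii), $\E\|H-I_2\|^2\le C/L$ for large $L$.

Given $N_2$, the inverse of $N_2^\top(N_1N_1^\top)^{-1}N_2$ has the law $\mathcal W_2(m+1,(N_2^\top N_2)^{-1})$; see Muirhead (1982, Theorem~3.2.11). As $L\to\infty$ we have $N_2^\top N_2/(m+L)\to I_2$, so \eqref{limL} tends in law to $W_*^{-1}$. Since $\Pp(\cG_k^c)\le C/L$, the claimed convergence follows.

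By the Bartlett decomposition, the first row of $W_*^{-1}$ is distributed as $(1,N/\sqrt{\chi_{m+1}^2})/\chi_m^2$. With \eqref{red}, this identifies the limit along every sequence on which $\varrho$ converges. The limit laws are continuous, so (c) follows by compactness of $[-1,1]$.

These laws are nondegenerate and have an infinite absolute moment of order $m/2$, so they are not normal. If $n-p\not\to\infty$, then $m$ is constant along a subsequence. The convergence of types theorem then excludes a normal limit under any affine normalization. The converse is part (a).
\end{proof}

The special form of $K$ entered the upper bounds in (a) and (b) only through the lower bound on $\sigma(K)$. We have therefore also proved the following.

\begin{corollary}\label{cor}
Assume (B1) and $c_0n\le p<n$. Uniformly in symmetric $K\ne0$ of rank at most $d$, we have $\dK(T(K)/\sigma(K),N)\to0$ as $n-p\to\infty$. Under (B3), this distance is at most $C/\sqrt{n-p}$.
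\end{corollary}

This covers linear combinations of a fixed number of statistics $\bl_1^\top S^{-1}\bl_2$, $\bl^\top S^{-1}\bar x$ and $\bar x^\top S^{-1}\bar x$, and hence their joint limit laws. For the last of these one uses $g^\top Gg=1/n+\bar x^\top S^{-1}\bar x/(n-1)$.

\section{Examples}

The skewness corrections cannot be omitted. Let $\Gamma=I_p$, $\mu_\nu=0$, $\bl=\one_p$, $\gamma_k=\gamma$ and $p/n=c+o(n^{-1/2})$ with $0<c<1$. Apart from normality, all assumptions of BMP hold. With their normal-theory standardization, Theorems~\ref{th1} and~\ref{th2} give the limits
\[
\mathcal N\big(\gamma\sqrt{c/(1+c)},1\big)\ \text{ for }\bl^\top S\bar x,\qquad
\mathcal N\big(-\gamma\sqrt{c(1-c)},1\big)\ \text{ for }\bl^\top S^{-1}\bar x .
\]
For centred exponential noise and $c=1/2$, the second limit is $\mathcal N(-1,1)$. A two-sided test of nominal level $5\%$ then has asymptotic size about $17\%$.

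Close to singularity the corrections disappear. The standardized bias in $\tilde T$ is $O(\sqrt{mp}/n)$, and the relative correction to the variance is $O(m/n)$. If $p/n\to1$ and $n-p\to\infty$, the formulas with $\gamma_k=\kappa_k=0$ are therefore valid for all noise laws satisfying (B1).

Finally, condition \eqref{cond} can fail for normal data. With $p=2$, $\Sigma=\diag(1,n)$, $\bl=(1,0)^\top$ and $\mu_\nu=0$, the statistic $\bl^\top S\bar x$ converges in law to a product of two independent standard normal variables.

\section{Summary}

We have extended both CLTs of BMP to independent components with four moments, computed the corrections to the mean and the variance, and characterized asymptotic normality. For the inverse product, the accuracy of the normal approximation is governed by $n-p$, uniformly in the parameters. The optimal rate $(n-p)^{-1/2}$ is proved under eight moments and for $p\ge c_0n$. We do not claim that these two restrictions on the rate are necessary.

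\section{Appendix}

For martingale differences $d_j$ and fixed $s\ge2$, the inequalities of Burkholder and Minkowski give
\begin{equation}\label{burk}
\Big\|\sum_jd_j\Big\|_{L^s}^2\le C_s\sum_j\|d_j\|_{L^s}^2 .
\end{equation}
For matrices, the same inequality holds in the norm $(\E|\cdot|_4^4)^{1/4}$. To see this, apply \eqref{burk} to an independently and uniformly chosen entry.

\begin{lemma}\label{lui}
Let $s\in\{2,4\}$, and consider a family of centred laws with uniformly integrable $s$th powers. The sums $\sum_jt_jX_j$, with $\sum_jt_j^2\le1$ and independent $X_j$ from this family, also have uniformly integrable $s$th powers.
\end{lemma}

\begin{proof}
Split each $X_j$ into its parts on $\{|X_j|\le T\}$ and $\{|X_j|>T\}$, and centre both. By \eqref{burk}, the first sum has $L^{2s}$ norm at most $CT$. The $L^s$ norm of the second tends to zero uniformly as $T\to\infty$.
\end{proof}

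The next lemma is a version of the classical invariance principle and CLT for quadratic forms; compare Rotar' (1979) and de Jong (1987). We need its error to be proportional to the squared size of the coefficients.

\begin{lemma}\label{lq}
Let $\zeta_1,\dots,\zeta_n$ be independent centred random vectors. Suppose that the variables $v^\top\zeta_i$, $|v|\le1$, belong to a fixed family with uniformly integrable squares. Let $M=(M_{ij})$ be a symmetric block matrix with $M_{ii}=0$, and put
\[
L=\sum_i\alpha_i^\top\zeta_i+\sum_{i\ne j}\zeta_i^\top M_{ij}\zeta_j,\qquad
\tau_i^2=|\alpha_i|^2+\sum_j\|M_{ij}\|_F^2 .
\]
Let $L^G$ be the same form in independent centred normal vectors with the same covariance matrices. Then, for every positive $\tau^2\ge\sum_i\tau_i^2$,
\[
|\E e^{\ii L}-\E e^{\ii L^G}|\le\tau^2\omega\Big(\tau^{-2}\sum_i\tau_i^3\Big),\qquad
|\E e^{\ii L^G}-e^{-\Var L/2}|\le C\tau^2\|M\| .
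\]
Here $\omega$ is concave and nondecreasing, with $\omega(x)\ge x$ and $\omega(0+)=0$. Both $\omega$ and $C$ depend only on the family. If the family has bounded third absolute moments, one can take $\omega(x)=Cx$.
\end{lemma}

\begin{proof}
Enlarge the family to include the linear forms of the normal vectors, and replace the $\zeta_i$ one at a time. At step $i$ the form equals $L_i+e_i^\top\zeta_i$, where $(L_i,e_i)$ is independent of $\zeta_i$. Here $e_i=\alpha_i+2\sum_{j\ne i}M_{ij}\hat\zeta_j$, and each $\hat\zeta_j$ is either $\zeta_j$ or its normal substitute.

The variable $|e_i|^2/\tau_i^2$ is a convex combination of the squares of the normalized coordinates of $e_i$. By Lemma~\ref{lui}, these variables form a uniformly integrable family. Conditioning on $e_i$ shows that the variables $X=e_i^\top\zeta_i/\tau_i$ have uniformly integrable squares, and so do their normal counterparts.

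The first two conditional moments agree. By Taylor's formula, step $i$ costs at most $2\tau_i^2\sup_X\E X^2\min(1,\tau_i|X|)\le\tau_i^2\omega(\tau_i)$, where
\[
\omega(x)=x+C\inf_{T>0}\Big\{Tx+\sup_X\E[X^2;|X|>T]\Big\}.
\]
Jensen's inequality gives the first bound. With bounded third moments, \eqref{burk} and Minkowski's inequality give $\E|X|^3\le C$, so $\omega(x)=Cx$ suffices.

An orthogonal diagonalization gives
\begin{equation}\label{diagform}
L^G\overset{d}{=}\sum_j\{b_jN_j+\lambda_j(N_j^2-1)\}
\end{equation}
with independent standard normal $N_j$. Here $|\lambda_j|\le C\|M\|$ and $\sum_j(b_j^2+2\lambda_j^2)=\Var L\le C\tau^2$. The logarithm of the characteristic function of the $j$th term at $1$ is
\[
-\tfrac12\log(1-2\ii\lambda_j)-\ii\lambda_j-\frac{b_j^2}{2(1-2\ii\lambda_j)}
=-\lambda_j^2-\tfrac12b_j^2+O\big(|\lambda_j|(\lambda_j^2+b_j^2)\big).
\]
The exponential function is $1$-Lipschitz on the left half-plane, which proves the second bound.
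\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop}]
All conditional estimates are made on $\cG_{k-1}$. We again drop the index $k$ and write $Y=Y_{k-1}$.

(i) Write $rq=\sum_iP_{ii}(z_{ki}^2-1)+\sum_{i\ne j}P_{ij}z_{ki}z_{kj}$, and recall that $\sum_{i,j}P_{ij}^2=r$. Two applications of \eqref{burk} bound the fourth moment of the second sum by $Cr^2$. By Lemma~\ref{lui}, the conditional laws of $rq^2$ and $r^2|\xi|^4$ therefore lie in a fixed uniformly integrable family. Since $\rho^2\le1$ and $\E_{k-1}\rho^2\le C/r$, part (i) follows. Under (B3), \eqref{burk} gives $\E_{k-1}q^4\le C/r^2$ and $\E_{k-1}|\xi|^8\le C/r^4$. The Cauchy--Schwarz inequality then gives $\eps(r)=Cr^{-1/2}$.

(ii) For $s\ge0$ we have $\E_{k-1}\exp(-sP_{ii}z_{ki}^2)\le\exp(-sP_{ii}+Cs^2P_{ii})$. Hence $\sum_iP_{ii}z_{ki}^2\le3r/4$ has conditional probability at most $e^{-r/C}$. With the fourth moment bound on the off-diagonal sum, this gives
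\begin{equation}\label{small}
\Pp(\cG_{k-1}\cap\{Q_k<r_k/2\})\le C/r_k^2 .
\end{equation}
Next, $\E_{k-1}\Xi=\E_{k-1}\rho\,\theta\theta^\top$ has norm at most $C\sqrt r\beta^2$, because $\E_{k-1}|\theta|^4\le Cr^2\beta^4$. The expansion
\[
\Xi=\rho\,uu^\top+(1+\rho)(\xi\xi^\top-u\xi^\top-\xi u^\top)-Y^\top Y
\]
shows that $\E_{k-1}\|\Xi\|_F^2\le C\beta^2$. We split the sum in \eqref{recH} into its martingale and predictable parts and use \eqref{sums}. This gives
\[
\E\Big\|\sum_{j\le k}\ind_{j-1}\Xi_j\Big\|_F^2\le C/r_k ,
\]
which proves the second claim. Suppose that the first failure of $\cG_k$ occurs at a step $j$ with $Q_j\ge r_j/2$. Then $\|H_j\|>2$, and the last sum equals $H_j-H_j^0$, whose norm exceeds $1$. Chebyshev's inequality and \eqref{small}, summed over the steps, prove the first claim.

(iii) We have $\pi_1=\one_n/n$. For $k<p$, on $\cG_k$, we have $P_{k+1}=P-Pzz^\top P/Q$. Thus $\pi_{k+1}=\pi_k-\delta_k$, where
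\[
\delta_{k,i}=\frac1{r-1}\Big(\frac{(1+\rho)(Pz)_i^2}r-\pi_{k,i}\Big).
\]
Since $\E_{k-1}(Pz)_i^2=P_{ii}$ and $\E_{k-1}(Pz)_i^4\le CP_{ii}^2$, it follows that
\[
|\E_{k-1}\delta_k|\le Cr^{-3/2}|\pi_k|,\qquad \E_{k-1}|\delta_k|^2\le Cr^{-2}|\pi_k|^2 .
\]
Therefore $\E\ind_k|\pi_{k+1}|^2\le(1+Cr_k^{-3/2})\E\ind_{k-1}|\pi_k|^2$, which gives the first claim. The martingale and predictable parts of $\sum_{j<k}\ind_{j-1}\delta_j$ then both have $L^2$ norm at most $C(nr_k)^{-1/2}$. This gives the second claim.

(iv) On $\cG_k$ we have $Y_k=Y_0+\sum_{j\le k}D_j$, where $D_j=\ind_{j-1}(1+\rho_j)P_jz_j\theta_j^\top/r_j$. Also $|Y_0|_4^4\le n^{-3}$. Since $\E_{k-1}Pz\theta^\top=-PY=0$, H\"older's inequality gives, for every unit vector $v$,
\[
|v^\top\E_{k-1}D_k|=r^{-1}|\E_{k-1}\rho\,(v^\top Pz)\,\theta|\le C\beta/r\le C\beta^2 .
\]
By \eqref{sums}, the predictable part of $\sum_{j\le k}D_j$ has Frobenius norm at most $C/r_k$.

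Let $\eta=(1+\rho)^4|Pz|_4^4/r^2$. Then $\eta\le4$, because $(1+\rho)Q\le r$. Also $\E_{k-1}\eta\le C\sum_iP_{ii}^2/r^2\le C/r$. The conditional laws of $|\theta|^4/(r\beta^2)^2$ are uniformly integrable, so
\[
\E_{k-1}|D_k|_4^4\le r^{-2}\,\E_{k-1}\eta|\theta|^4\le\eps(r)^2\beta^4 .
\]
Under (B3) we have $\E_{k-1}(Pz)_i^4|\theta|^4\le CP_{ii}^2r^2\beta^4$, so this holds with $\eps(r)=Cr^{-1/2}$. By \eqref{burk} and \eqref{sums}, the martingale part satisfies
\[
\Big(\E\Big|\sum_{j\le k}(D_j-\E_{j-1}D_j)\Big|_4^4\Big)^{1/2}\le C\sum_{j\le k}\eps(r_j)\beta_j^2\le C\eps(r_k)/r_k .
\]
This proves (iv).
\end{proof}

\section*{References}
\small
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=0pt}
\item Bai, Z.D., Miao, B.Q. and Pan, G.M. (2007). On asymptotics of eigenvectors of large sample covariance matrix. \emph{Ann. Probab.} 35, 1532--1572.
\item Bodnar, T., Dette, H., Parolya, N. and Thors\'en, E. (2019). Sampling distributions of optimal portfolio weights and characteristics in low and large dimensions. arXiv:1908.04243.
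\item Bodnar, T., Mazur, S. and Parolya, N. (2016). Central limit theorems for functionals of large sample covariance matrix and mean vector in matrix-variate location mixture of normal distributions. arXiv:1602.05522.
\item Bodnar, T. and Okhrin, Y. (2011). On the product of inverse Wishart and normal distributions with applications to discriminant analysis and portfolio theory. \emph{Scand. J. Statist.} 38, 311--331.
\item Bolthausen, E. (1982). Exact convergence rates in some martingale central limit theorems. \emph{Ann. Probab.} 10, 672--688.
\item de Jong, P. (1987). A central limit theorem for generalized quadratic forms. \emph{Probab. Theory Related Fields} 75, 261--277.
\item D\"ornemann, N. and Dette, H. (2022). Fluctuations of the diagonal entries of a large sample precision matrix. arXiv:2211.00474.
\item Girko, V.L. (1997). A refinement of the central limit theorem for random determinants. \emph{Teor. Veroyatnost. i Primenen.} 42, 63--73.
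\item Greville, T.N.E. (1960). Some applications of the pseudoinverse of a matrix. \emph{SIAM Rev.} 2, 15--22.
\item Li, Y., Pan, G. and Zhou, W. (2026). When is Hotelling's $T^2$ asymptotically $F$-distributed? arXiv:2610.12903.
\item Muirhead, R.J. (1982). \emph{Aspects of Multivariate Statistical Theory}. Wiley.
\item Nguyen, H.H. and Vu, V. (2014). Random matrices: law of the determinant. \emph{Ann. Probab.} 42, 146--167.
\item Pan, G.M. and Zhou, W. (2008). Central limit theorem for signal-to-interference ratio of reduced rank linear receiver. \emph{Ann. Appl. Probab.} 18, 1232--1270.
\item Pan, G.M. and Zhou, W. (2011). Central limit theorem for Hotelling's $T^2$ statistic under large dimension. \emph{Ann. Appl. Probab.} 21, 1860--1910.
\item Rotar', V.I. (1979). Limit theorems for polylinear forms. \emph{J. Multivariate Anal.} 9, 511--530.
\item Tao, T. and Vu, V. (2010). Random matrices: the distribution of the smallest singular values. \emph{Geom. Funct. Anal.} 20, 260--297.
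\item Wang, X., Han, X. and Pan, G. (2018). The logarithmic law of sample covariance matrices near singularity. \emph{Bernoulli} 24, 80--114.
\item Yang, W., Liu, Y., Pan, G. and Zhou, W. (2022). CLT for random quadratic forms based on sample means and sample covariance matrices. arXiv:2210.11215.
\item Yin, Y. and Zhou, W. (2023). Limiting behavior of bilinear forms for the resolvent of sample covariance matrices under elliptical distribution with applications. arXiv:2312.16373.
\end{list}
\end{document}
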